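\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Otil}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{\theta^\ast}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Sparse Linear Bandits Beyond the Sphere:\\ Minimax Regret Without Exhaustive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret of $s$-sparse linear bandits in $d$ dimensions is $\widetilde\Theta(\sqrt{sdT})$. On a general action set, the known ways to attain it cost about as much as trying all $\binom ds$ supports. Faster algorithms, and the variance-aware bounds of Dai, Wang and Du, need special geometry such as the unit sphere. We remove the need for both exhaustive search and special geometry. For every fixed action set, our algorithm has regret $\Otil(\sqrt{sdV}+d)$, where $V=\sum_t\sigma_t^2$ is the unknown total noise variance. Both terms are optimal up to logarithms. It runs in time $f(s)\cdot(dT)^{O(1)}$, with an exponent independent of $s$, given the action-selection step of a standard optimistic algorithm. On ellipsoids no oracle is needed. The main idea is that a bandit does not need an optimal sparse regression estimator. It suffices to be optimal outside a subspace of dimension $d^{1-\Omega_s(1)}$, because that subspace is cheap to explore further. We also show that every convex action set admits the bound $\Otil(\sqrt{sdV}+(s^2d^2V)^{1/3}+s)$, which is dimension-free without noise, and that a term $(d^2V)^{1/3}$ is unavoidable.
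\end{abstract}

\section{Introduction}

In a stochastic linear bandit \citep{dani}, an agent picks actions $x_1,\dots,x_T$ from a set $\X\subseteq\R^d$ and sees the rewards $\ip{x_t}{\ts}+\eta_t$. The minimax regret is $\widetilde\Theta(d\sqrt T)$. If $\ts$ has only $s$ nonzero entries, it falls to $\widetilde\Theta(\sqrt{sdT})$ \citep{abbasi12,lattimore}.

The algorithm behind the sparse bound has no known efficient implementation \citep[Chapter 23]{lattimore}. One can run it by keeping a regressor for every support, at a cost of $d^{\Theta(s)}$. Algorithms that avoid this cost use the shape of $\X$. For example, \citet{dai} take $\X$ to be the unit sphere and obtain regret $\Otil((s^{2.5}+s\sqrt d)\sqrt V+s^3)$, where $V$ is the sum of the noise variances. They ask whether the dependence on $s$ can be made optimal, whether the sphere can be replaced by a weaker assumption, and what variance-aware lower bounds hold.

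\textbf{Motivating Example (Correlated Features).} Replace the sphere by an ellipsoid $\{Z^\top u:\|u\|\le1\}$. The agent now has to learn the direction of $Z\ts$, a combination of $s$ columns of an arbitrary matrix. These columns may nearly cancel, so that none of them is noticeably correlated with their sum. Coordinate-wise tests and the Lasso then lose their guarantees. Even for offline regression with a general Gaussian design, the algorithm of \citet{kelner23} that improves on exhaustive search takes time $d^{s-\Omega(1/s)}$. The agent seems to have a choice between that running time and the regret $d\sqrt T$ of ignoring sparsity.

\begin{center}
\textbf{\textit{Is optimal, variance-aware regret achievable on every action set\\ without searching over supports?}}
\end{center}

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{Minimax regret is fixed-parameter tractable} (Theorem~\ref{thm:main}). On every fixed action set we obtain regret $\Otil(\sqrt{sdV}+d)$ in time $f(s)(dT)^{O(1)}$, without knowing the variances. The function $f$ enters only the running time. The regret has absolute constants, fixed powers of logarithms, and no eigenvalue or curvature parameter. To our knowledge, even regret $d^{0.99}\sqrt T$ was not previously known in such time, including on ellipsoids.
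\item \textbf{Convexity suffices for dimension-free regret} (Theorem~\ref{thm:convex}). If exhaustive search is allowed, every convex action set admits regret $\Otil(\sqrt{sdV}+(s^2d^2V)^{1/3}+s)$. On the simplex with $s=1$, regret $\Omega((d^2V)^{1/3})$ is unavoidable. So the noiseless guarantee of \citet{dai} extends to all convex sets, but their rate $\sqrt{dV}+1$ does not.
\end{enumerate}

The function $f$ grows very fast, and we do not obtain time polynomial in $s$. Unlike \citet{dai}, we assume that $s$ is known. A general action set is accessed through the oracle of Section~\ref{sec:setup}.

\begin{table}[t]
\centering\small
\caption{Regret bounds up to logarithmic factors.}
\medskip
\begin{tabular}{|l|l|l|c|}\hline
Result & Action set & Regret & Avoids exhaustive search\\\hline
\citet{abbasi12} & arbitrary & $\sqrt{sdT}$ & no\\
\citet{zhao} & arbitrary & $d\sqrt V+d$ & yes\\
\citet{dai} & sphere & $(s^{2.5}+s\sqrt d)\sqrt V+s^3$ & yes\\\hline
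\textbf{Theorem~\ref{thm:main}} & arbitrary & $\sqrt{sdV}+d$ & yes\\
\textbf{Theorem~\ref{thm:convex}} & convex & $\sqrt{sdV}+(s^2d^2V)^{1/3}+s$ & no\\\hline
\end{tabular}
\end{table}

\subsection{Related Work}

\textbf{Linear Bandits.} Optimism gives regret $\Otil(d\sqrt T)$ \citep{dani,abbasi11}. This rate is attainable in polynomial time on ellipsoids \citep{zhang25}, and on any compact set given a linear optimization oracle \citep{gopalan}. Elimination with optimal designs gives $\Otil(\sqrt{dT\log|\X|})$ \citep[Chapter 22]{lattimore}, so sparsity matters here when $\X$ is infinite or very large. We also work in phases, with designs weighted by estimated gaps as in \citet{wagenmaker} and \citet{zhu}.

\textbf{Sparse Linear Bandits.} \citet{abbasi12} and \citet{jin} allow changing action sets, which we do not, and rely on an online sparse regression subroutine. Efficient methods use a ball \citep{carpentier}, a cube \citep{lattimore15}, or a well-conditioned exploration distribution \citep{hao,jang}.

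\textbf{Variance-Aware Online Learning.} For dense linear bandits, \citet{zhou} treat known variances and \citet{zhang21} unknown ones. \citet{zhao} obtain $\Otil(d\sqrt V+d)$ with unknown variances. The work closest to ours is \citet{dai}.

\textbf{Sparse Regression with Correlated Designs.} There is evidence that polynomial-time estimators cannot reach the statistical rate \citep{zhang14,buhai,kelner24}. \citet{kelner23} proposed looking for a small dictionary that correlates with every sparse signal. They also isolate a small exceptional set of coordinates when the covariance has few outlying eigenvalues. We use both viewpoints, without assumptions on the spectrum. Our dictionary construction uses the random-walk argument of \citet{arora} for finding small non-expanding sets.

\section{Problem Setup}\label{sec:setup}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. The orthogonal projector onto a subspace $U$ is $P_U$. For a failure probability $\delta\in(0,1]$, let $\Lambda=\log(4dT/\delta)$. The notation $\Otil$ hides an absolute constant times a fixed power of $\Lambda$. A random vector $\xi$ is \emph{$\gamma$-sub-Gaussian} if $\E e^{\ip u\xi}\le e^{\gamma^2\|u\|^2/2}$ for all $u$.

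The action set $\X$ is a compact subset of the unit ball. The parameter satisfies $\|\ts\|\le1$ and has at most $s$ nonzero entries. The noises $\eta_t$ are independent, symmetric about zero, and unaffected by the actions. This includes the Gaussian model of \citet{dai}. Their variances $\sigma_t^2$ are never revealed. Put
\[
V=\sum_{t=1}^T\sigma_t^2,\qquad W=\sum_{t=1}^T\eta_t^2,\qquad \gap(x)=\max_{x'\in\X}\ip{x'-x}{\ts},\qquad \mathcal R_T=\sum_{t=1}^T\gap(x_t).
\]

\textbf{Computation.} Time means the number of real arithmetic operations, elementary function evaluations and oracle calls. We can maximize linear functions over $\X$, and we can call the following oracle.

\begin{definition}
For $M\succ0$ and an affine function $\omega$ that is at least $1$ on $\X$, the call $\textsc{Wide}(M,\omega)$ either returns $x\in\X$ with $\|x\|_M>\omega(x)$, or correctly reports that $\|x\|_M\le2\omega(x)$ on all of $\X$.
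\end{definition}

One can answer a call by maximizing $\|x\|_M-\omega(x)$, which is the step that OFUL \citep{abbasi11} takes in each round. It is also enough to maximize $\|x\|_M^2-\omega(x)^2$ to additive accuracy $1$. Over an ellipsoid this is a trust-region problem, which can be solved in time polynomial in the dimension and the logarithm of the inverse relative accuracy \citep{ye}.

\section{Framework and Analysis}

Algorithm~\ref{alg} reduces the bandit problem to two offline regression problems.

\begin{definition}\label{def:est}
A \emph{fine estimator} with parameters $(h,r)$ receives $X$, $\gamma$ and $y=X\ts+\xi+b$, where $\xi$ is $\gamma$-sub-Gaussian and $b$ is a fixed vector with $\|b\|\le\gamma$. It returns an orthogonal projector $\Pi$ of rank at most $r$ and a vector $\hat v$. It succeeds if $\|\hat v-(I-\Pi)X\ts\|^2\le h\gamma^2$.

A \emph{coarse estimator} with parameter $H$ receives $Z$, $\gamma$ and $H$ vectors $Z\ts+\xi^{(i)}$ with independent $\gamma$-sub-Gaussian noises. It returns $\hat v$, and succeeds if $\|\hat v-Z\ts\|^2\le H\gamma^2$.
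\end{definition}

Rounds are grouped into consecutive \emph{blocks} of length $L=4\ell+1$, where $\ell=\lceil2\Lambda\rceil$. To \emph{measure} an action $x$ with weight $\omega(x)$ and tolerance $\gamma$, we play it for a block and sort the rewards as $r_{(1)}\le\dots\le r_{(L)}$. If $r_{(3\ell+1)}-r_{(\ell+1)}\le\gamma\sqrt{\omega(x)}$, we return $r_{(2\ell+1)}/\sqrt{\omega(x)}$. Otherwise the block is \emph{rejected} and we try again. Each such block has weight $\omega(x)$.

\begin{algorithm}[t]
\caption{Two-design framework (stops when $T$ rounds have been played)}\label{alg}
\begin{algorithmic}[1]
\State $\hat\theta\gets0$.
\For{each phase $\Delta=1,\frac12,\frac14,\dots$ with $\Delta>1/T$}
\State Define $\omega(x)=1+\max_{x'\in\X}\ip{x'-x}{\hat\theta}/\Delta$.
\For{each attempt $m=2^j/\Delta$, $j=0,1,\dots,\lceil\log_2(6T)\rceil$}
\State $\gamma^2\gets m\Delta^2/(864h)$.
\State Abandon the attempt as soon as its rejected blocks weigh more than $d\Lambda m$ in total.
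\State $\Sigma\gets\gamma^2I$. Start two empty lists.
\State While $\textsc{Wide}(4m\Sigma^{-1},\omega)$ returns $x$, add $x$ to list 1 and add $xx^\top/\omega(x)$ to $\Sigma$.
\State Let $X$ have the rows $x^\top/\sqrt{\omega(x)}$ of list 1, followed by $\gamma I$.
\State Measure list 1, append $d$ zeros, and obtain $(\Pi,\hat v_1)$ from the fine estimator.
\State $Q\gets X^\top(I-\Pi)X+\gamma^2I$.
\State While $\textsc{Wide}(\frac m2Q^{-1},\omega)$ returns $x$, add $x$ to list 2 and add $xx^\top/(H\omega(x))$ to $Q$.
\State Let $Z$ have the rows $x^\top/\sqrt{\omega(x)}$ of list 2.
\State Measure list 2 (if nonempty) $H$ times, and obtain $\hat v_2$ from the coarse estimator.
\State $\hat\theta\gets\arg\min_\theta\|(I-\Pi)X\theta-\hat v_1\|^2+\gamma^2\|\theta\|^2+\frac1H\|Z\theta-\hat v_2\|^2$. End the phase.\label{line:ls}
\EndFor
\EndFor
\State Play a maximizer of $\ip x{\hat\theta}$ in all remaining rounds.
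\end{algorithmic}
\end{algorithm}

\subsection{Main Difficulties and Technical Overview}

An estimator with squared error $H$ leads, by the usual argument, to regret $\sqrt{dHT}$. So the minimax rate appears to require $H=\Otil(s)$, the accuracy of best subset selection. We do not know how to compute such an estimate quickly.

However, the factor $d$ counts the directions that must be explored. If the error is $h$ outside a known subspace of dimension $r$ and $H$ inside it, one can hope for regret about $\sqrt{dhT}+\sqrt{rHT}$. The subspace need not contain any actions, and exploring it also disturbs the other directions. We therefore build a second design on top of the first, and charge its cost to a ratio of two determinants that differ by a rank-$r$ update.

It remains to construct the two estimators. For the fine one, we project out a random set of $d^{1-\Omega_s(1)}$ columns. After that, few disjoint groups of columns can be correlated with the true support, since otherwise a few more random columns would contain such a group. This leaves a search tree of polynomial size. For the coarse one, we construct a polynomial-size dictionary that has correlation $d^{-\varepsilon}$ with every sparse signal, however strongly its terms cancel. Neither estimator gives the minimax rate alone. They do together, because $\varepsilon$ can be chosen much smaller than the saving in $r$.

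Unknown variances are handled by rejecting blocks. A rejected block certifies that a definite amount of noise has occurred, so abandoned attempts can be charged to $W$.

\subsection{Analysis of the Framework}\label{sec:analysis}

\begin{theorem}\label{thm:framework}
Let $h=C_1s\Lambda$ for an absolute constant $C_1\ge1$, and suppose $rH^2\le d$. Suppose that each estimator succeeds with probability at least $1-e^{-3\Lambda}$ on the inputs that Algorithm~\ref{alg} gives it. Then, with probability at least $1-\delta$,
\[
\mathcal R_T=O\big(\Lambda^2\sqrt{sdW}+d\Lambda^3\big).
\]
Outside the estimators, the algorithm takes time $(dT\Lambda)^{O(1)}$. The logarithm of the condition number of $X^\top X$ and $\log(2+\|Z\|/\gamma)$ are always $O(\Lambda)$.
\end{theorem}

\begin{proof}[Proof Sketch]
The two lists have total weight $O(d\Lambda m)$, counting repetitions. An attempt therefore has regret $\Otil(dm\Delta)$. A completed attempt halves the estimation error. An abandoned one shows that $W\gtrsim dm^2\Delta^2/s$, which bounds $dm\Delta$ by $\Otil(\sqrt{sdW})$. Appendix~\ref{app:framework} has the full proof.
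\end{proof}

\section{Applications of the Proposed Framework}

\subsection{Computationally Efficient Algorithm for Arbitrary Action Sets}\label{sec:efficient}

The next two propositions are proved in Appendix~\ref{app:est}. All exponents written $O(1)$ are absolute constants.

\begin{proposition}[Fine Estimator]\label{prop:fine}
Suppose $X\in\R^{n\times d}$ and $X^\top X$ has condition number at most $\kappa$. Let $a=1/(s4^s)$ and $q=\lceil64s^3\log\kappa+8\log(3/\delta')\rceil$. There is a fine estimator with
\[
h=O\big(s(s+\log(dq/\delta'))\big),\qquad r=2qd^{1-a},
\]
which succeeds with probability at least $1-\delta'$ and takes time $f(s)(ndq)^{O(1)}$.
\end{proposition}

\begin{proposition}[Coarse Estimator]\label{prop:coarse}
For every $s$ and $\varepsilon\in(0,1]$ there are $c>0$ and $d_0$ with the following property. Suppose $Z\in\R^{n\times d}$, $d\ge d_0$, and $\log(2+\|Z\|/\gamma)$ and $\log(1/\delta')$ are at most $d^c$. Then there is a coarse estimator with $H=\lceil d^\varepsilon\rceil$, which succeeds with probability at least $1-\delta'$ and takes time $f(s,\varepsilon)(nd)^{O(1)}$.
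\end{proposition}

\begin{theorem}[Main Theorem]\label{thm:main}
There are a function $f$ and an algorithm, running in time $f(s)(dT/\delta)^{O(1)}$, such that on every action set, with probability at least $1-\delta$,
\[
\mathcal R_T=O\big(\Lambda^2\sqrt{sdW}+d\Lambda^3\big).
\]
The constant is absolute. With $\delta=1/T$, the expected regret is $\Otil(\sqrt{sdV}+d)$.
\end{theorem}

\begin{proof}
Take $\varepsilon=a/4$ and $\delta'=e^{-3\Lambda}$. Let $d_1$ be large and $c_1>0$ small, both depending only on $s$.

Suppose first that $d\ge d_1$ and $\Lambda\le d^{c_1}$. By the last sentence of Theorem~\ref{thm:framework}, Proposition~\ref{prop:coarse} applies and $q=O(s^3\Lambda)\le d^{a/2}/8$. Also $s\le\log d$. Hence the fine estimator has $h=O(s\Lambda)$ with an absolute constant, and $rH^2\le8qd^{1-a/2}\le d$. Theorem~\ref{thm:framework} gives the claim.

Otherwise $d^s\le\max(d_1,\Lambda^{1/c_1})^s\le f(s)e^\Lambda$, so exhaustive search fits in the time bound. Take $\Pi=0$ and let $\hat v_1$ be the best $s$-sparse least squares fit. Its error is at most twice the largest norm of the projection of $\xi+b$ onto the span of $2s$ columns. By Lemma~\ref{lem:proj} and a union bound, this is a fine estimator with $h=O(s\Lambda)$ and $r=0$. List 2 is empty because $Q\succeq\Sigma$, and Theorem~\ref{thm:framework} applies with $H=1$.

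The bound in expectation follows from $\mathcal R_T\le2T$ and $\E\sqrt W\le\sqrt V$.
\end{proof}

\textbf{Remark (Optimality).} Let $T\ge sd$, let $d/s\ge2$ be an integer, and take the actions $\{e_1,\dots,e_{d/s}\}^s$ with standard Gaussian noise. Every algorithm has expected regret at least $\sqrt{sdT}/8$ for some $s$-sparse parameter whose entries have size at most $\sqrt{d/(sT)}$ \citep[Theorem 24.3]{lattimore}. Divide the actions by $\sqrt s$, multiply the parameter by $\sigma\sqrt s$, and multiply the noise by $\sigma\le1$. This gives the lower bound $\sqrt{sdV}/8$ in our model. The additive $d$ is needed for $\X=\{e_1,\dots,e_d\}$ with no noise, as \citet{dai} note.

\subsection{Dimension-Free Regret for Convex Action Sets}\label{sec:convex}

On a convex set we can measure the average of $k$ design points at once. This divides the number of measurements by $k$ and multiplies the relative noise by $k$. Starting with large $k$ and halving it after each abandoned attempt removes the additive $d$.

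\begin{theorem}\label{thm:convex}
(i) If $\X$ is convex, there is an algorithm that with probability at least $1-\delta$ has
\[
\mathcal R_T=\Otil\big(\sqrt{sdW}+(s^2d^2W)^{1/3}+s\big).
\]
With $\delta=1/T$, its expected regret satisfies the same bound with $V$ in place of $W$.

(ii) Let $\X$ be the probability simplex, let $1\le T\le d/4$, and let the noise be Gaussian with $\sigma_t=4T/d$. Every algorithm has $\E\mathcal R_T\ge(d^2V)^{1/3}/6$ for some $1$-sparse $\ts$.
\end{theorem}

As $T$ varies in (ii), $V$ runs from order $d^{-2}$ to order $d$. This is the whole range in which $(d^2V)^{1/3}$ dominates $\sqrt{dV}+1$. The proof is in Appendix~\ref{app:convex}.

\section{Conclusion}

For every fixed sparsity and action set, the minimax variance-aware regret can be attained in a number of steps bounded by a polynomial of absolute degree. The agent can do this because it chooses its own data: it identifies the few directions in which regression is computationally difficult and collects more observations there. Appendix~\ref{app:future} lists what remains open.

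\appendix
\section*{Supplementary Materials}

\section{Future Directions}\label{app:future}

The main open question is whether regret $\mathrm{poly}(s)\sqrt{dT}$ is possible in time polynomial in $s$ as well, already on ellipsoids. Our dictionary construction tracks all subsets of the support, so it cannot give this. A second question concerns adaptively chosen action sets. The fine estimator needs a design that is independent of the noise, and an adaptive adversary can destroy this independence. Finally, we do not know the right power of $s$ in the cube-root term of Theorem~\ref{thm:convex}.

\section{Concentration Inequalities and Auxiliary Lemmas}

\begin{lemma}\label{lem:proj}
If $\xi$ is $\gamma$-sub-Gaussian and $U$ is a fixed subspace of dimension $k$, then with probability at least $1-\delta'$ we have $\|P_U\xi\|^2\le8\gamma^2(k\log5+\log(1/\delta'))$.
\end{lemma}
\begin{proof}
The unit sphere of $U$ has a $\frac12$-net of size at most $5^k$, and $\|P_U\xi\|\le2\max_u\ip u\xi$ over this net. Apply the sub-Gaussian tail bound to each $u$.
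\end{proof}

\begin{lemma}\label{lem:orth}
If $\|P_{U_i}P_{U_j}\|\le1/(2k)$ for all $1\le i<j\le k$, then every $v\in U_1+\dots+U_k$ satisfies $\sum_i\|P_{U_i}v\|^2\ge\|v\|^2/2$.
\end{lemma}
\begin{proof}
Write $v=\sum_iv_i$ with $v_i\in U_i$. Expanding the square gives $\|v\|^2\ge\frac12\sum_i\|v_i\|^2$. Hence $\|v\|^2=\sum_i\ip{P_{U_i}v}{v_i}\le(\sum_i\|P_{U_i}v\|^2)^{1/2}\sqrt2\,\|v\|$.
\end{proof}

\begin{lemma}\label{lem:det}
If $Y$ has independent columns spanning $U$, then for every subspace $U'$,
\[
\det\big(Y^\top(I-P_{U'})Y\big)\le\big(1-\|P_UP_{U'}\|^2\big)\det(Y^\top Y).
\]
\end{lemma}
\begin{proof}
After a change of basis, $Y$ has orthonormal columns. Then $Y^\top(I-P_{U'})Y$ has eigenvalues in $[0,1]$, and the smallest is $1-\|P_UP_{U'}\|^2$.
\end{proof}

\section{Omitted Proof in Section~\ref{sec:analysis} (Analysis of Framework)}\label{app:framework}

\subsection{Measurements}\label{app:measure}

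Sort the noises of a complete block, and put $\zeta=\eta_{(2\ell+1)}$ and $\iota=\eta_{(3\ell+1)}-\eta_{(\ell+1)}$. These are the error of the median and the observed spread, whichever action is played. If $|\zeta|>\iota$, then at least $3\ell+1$ noises have the same strict sign. By Hoeffding's inequality this has probability at most $2e^{-L/8}$. So with probability at least $1-\delta/2$, all blocks have $|\zeta|\le\iota$.

Condition on the values $(|\zeta|,\iota)$ of all blocks, and assume that this event holds. Negating the noises of a block preserves $\iota$ and negates $\zeta$. Thus the medians $\zeta$ remain independent and symmetric. Once a list of measurements is fixed, the conditioning determines which blocks are accepted and whether the list is finished. Given the past, the measurements therefore have independent symmetric errors of size at most $\gamma$. In particular, the error vector is $\gamma$-sub-Gaussian.

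In a rejected block, at least $\ell+1\ge L/4$ noises have size at least $\iota/2$. Hence
\begin{equation}\label{eq:energy}
\sum_{t\in\text{rejected block}}\eta_t^2\ge L\gamma^2\omega(x)/16 .
\end{equation}

The appended zeros in the input of the fine estimator correspond to $b=(0,-\gamma\ts)$. So both estimators receive inputs as in Definition~\ref{def:est}. There are at most $10T^2$ calls, and with probability at least $1-\delta/2$ all succeed. We assume this when bounding the regret.

\subsection{Accuracy}\label{app:accuracy}

We show that at the start of phase $\Delta$,
\begin{equation}\label{eq:inv}
|\ip x{\hat\theta-\ts}|\le\Delta+\tfrac14\gap(x)\qquad\text{for all }x\in\X .
\end{equation}
This holds for $\Delta=1$. Assume it for $\Delta$, and write $g(x)=\Delta(\omega(x)-1)$ for the estimated gap. Applying \eqref{eq:inv} to $x$ and to an optimal action gives $\gap(x)\le g(x)+2\Delta+\frac14\gap(x)$. Applying it to $x$ and to a maximizer of $\ip\cdot{\hat\theta}$ gives $g(x)\le\frac54\gap(x)+2\Delta$. Therefore
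\begin{equation}\label{eq:omega}
\gap(x)\le3\Delta\omega(x),\qquad \Delta\omega(x)\le3\Delta+\tfrac54\gap(x)\le6 .
\end{equation}
So a new estimate $\hat\theta'$ satisfies \eqref{eq:inv} for $\Delta/2$ as soon as
\begin{equation}\label{eq:goal}
|\ip x{\hat\theta'-\ts}|\le\Delta\omega(x)/6\qquad\text{for all }x\in\X .
\end{equation}
The objective in line~\ref{line:ls} is nonnegative and has quadratic part $\theta^\top Q\theta$. Its value at $\ts$ is at most $(h+2)\gamma^2\le3h\gamma^2$. Hence $\|\hat\theta'-\ts\|_Q^2\le3h\gamma^2$. When list 2 is complete, $\|x\|_{Q^{-1}}^2\le8\omega(x)^2/m$ on $\X$. Cauchy--Schwarz and the choice of $\gamma$ now give \eqref{eq:goal}.

Finally, the last attempt of a phase cannot be abandoned. By \eqref{eq:omega}, that would take more than $m\Delta/6\ge T$ blocks.

\subsection{Cost of the Two Designs}

\textbf{List 1.} When $x$ is added, $\det\Sigma$ is multiplied by $1+u$, where $u=\|x\|_{\Sigma^{-1}}^2/\omega(x)>\omega(x)/(4m)$. After $n$ additions,
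\[
\frac n{8m}\le\frac12\sum\min(1,u)\le\sum\log(1+u)\le d\log\Big(1+\frac n{d\gamma^2}\Big)\le\frac{\sqrt{dn}}\gamma .
\]
Thus $n\le64m^2d/\gamma^2$. Since $m\le12T^2$ and $\gamma^2\ge1/(864hT)$, we get $\log(1+n/\gamma^2)=O(\Lambda)$. This bounds the logarithm of the condition number of $\Sigma=X^\top X$. Substituting back gives $\sum\min(1,u)=O(d\Lambda)$ and $n=O(d\Lambda m)$.

By \eqref{eq:omega}, $\omega\le6/\Delta\le6m$. So $\omega(x)\le6m\min(1,u)$, and list 1 has weight $O(d\Lambda m)$. When it is complete, $\|x\|_{\Sigma^{-1}}^2\le\omega(x)^2/m$ on $\X$.

\textbf{List 2.} Put $Q'=Q+X^\top\Pi X$ and $\Phi=\log\det Q'-\log\det Q\ge0$. Initially $\Phi\le r\log(1+\|\Sigma\|/\gamma^2)=O(r\Lambda)$. When $x$ is added, let
\[
u=\frac{\|x\|_{Q^{-1}}^2}{H\omega(x)}>\frac{2\omega(x)}{Hm},\qquad u'=\frac{\|x\|_{Q'^{-1}}^2}{H\omega(x)} .
\]
Since $Q'\succeq\Sigma$, we have $u'\le\omega(x)/(Hm)\le u/2$. So $\Phi$ decreases by
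\[
\log\frac{1+u}{1+u'}\ge\frac{u/2}{1+u}\ge\frac14\min(1,u).
\]
Hence $\sum\min(1,u)=O(r\Lambda)$, and the list has length $O(Hmr\Lambda)$. Also $\omega(x)\le6Hm\min(1,u)$. Its $H$ repetitions therefore weigh $O(H^2rm\Lambda)=O(d\Lambda m)$.

The bounds on the lengths of the lists did not use \eqref{eq:omega}. So the running time and conditioning claims of Theorem~\ref{thm:framework} hold on every run.

\subsection{Proof of the Regret Bound}

All the blocks of an attempt, accepted or rejected, weigh $O(d\Lambda m)$ in total. By \eqref{eq:omega}, its regret is $O(d\Lambda^2m\Delta)$. Let $W_\Delta$ be the sum of $\eta_t^2$ over the phase. If attempt $m$ is abandoned, \eqref{eq:energy} gives $W_\Delta\ge Ld\Lambda m\gamma^2/16$, that is, $m\Delta=O(\Lambda^{-1}\sqrt{hW_\Delta/d})$. The values $m\Delta$ start at $1$ and double, so the phase has regret $O(\Lambda\sqrt{dhW_\Delta}+d\Lambda^2)$.

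There are $O(\Lambda)$ phases and $\sum_\Delta W_\Delta\le W$. The rounds after the last phase cost at most $3$ in total, by \eqref{eq:omega} with $\Delta\le1/T$. Cauchy--Schwarz completes the proof of Theorem~\ref{thm:framework}.\qed

\section{Omitted Proofs in Section~\ref{sec:efficient} (Analysis of the Estimators)}\label{app:est}

\subsection{The Fine Estimator}

\begin{proof}[Proof of Proposition~\ref{prop:fine}]
Rescale $X,y,\gamma$ so that $I\preceq X^\top X\preceq\kappa I$. Let $S$ be the support of $\ts$ and $v=X\ts$. For $C\subseteq[d]$, let $P_C^\perp$ project onto the orthogonal complement of the columns in $C$. For $B,B'\subseteq[d]\setminus C$, let $P_{B|C}$ project onto the column space of $P_C^\perp X_B$, and put
\[
\rho(B,B'|C)=\|P_{B|C}P_{B'|C}\|,\qquad \vol(B|C)=\det(X_B^\top P_C^\perp X_B).
\]
For disjoint $B,B'$ we have $\vol(B\cup B'|C)=\vol(B|C)\vol(B'|C\cup B)$. Enlarging $C$ cannot increase a volume, and $\vol(\{j\}|C)\in[1,\kappa]$. Set $\tau=1/(4s)$, $p=d^{-a}$, $M=\lceil p^{-s}\rceil$ and $M'=s(M+s)$.

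\textbf{Step 1: random columns.} Let $R_0=\varnothing$. Obtain $R_{i+1}$ from $R_i$ by adding each index independently with probability $p$, and let $R=R_q$. By a Chernoff bound, $|R|\le2qpd$ except with probability $e^{-qpd/3}\le\delta'/3$. If this fails, return $\Pi=0$ and $\hat v=0$.

Call $R_i$ \emph{bad} if, for some $A\subseteq S\setminus R_i$ and $C=R_i\cup A$, there are $M$ disjoint sets $B\subseteq[d]\setminus(R_i\cup S)$, each of size at most $s$, with $\rho(S\setminus C,B|C)>\tau$. Otherwise call it \emph{good}.

The function $\varphi(R')=\log\vol(S\setminus R'|R')$ lies in $[0,s\log\kappa]$. It does not increase when an index is added to $R'$; for an index in $S$ this follows from the product rule. For $A,B$ as in the definition, Lemma~\ref{lem:det} gives
\[
\vol(S\setminus R_i|R_i\cup B)=\vol(A|R_i\cup B)\vol(S\setminus C|C\cup B)\le(1-\tau^2)\vol(S\setminus R_i|R_i).
\]
If $R_i$ is bad, then $R_{i+1}$ contains one of the $M$ sets with probability at least $1-(1-p^s)^M\ge\frac12$. In that case $\varphi$ drops by at least $\tau^2$. There can be at most $16s^3\log\kappa\le q/4$ such drops. Apply the Azuma--Hoeffding inequality to the indicators of ``$R_i$ is good or a drop occurs''. It shows that some $R_i$ is good, except with probability $e^{-q/8}\le\delta'/3$.

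The sets $R_i$ are independent of the noise. Use Lemma~\ref{lem:proj} with failure probability $\delta'/(3(q+1)2^s(2d)^{|B|})$ for each $i$, $A\subseteq S$ and $B$. Except with probability $\delta'/3$,
\begin{equation}\label{eq:noise}
\|P_{B|R_i\cup A}(y-v)\|\le\nu\sqrt{|B|}\qquad\text{for all }i,\ A\subseteq S,\ |B|\le2s,
\end{equation}
where $\nu^2=O(\gamma^2(s+\log(dq/\delta')))$. Assume all three events.

\textbf{Step 2: a search tree.} For each $i$, build a tree of sets $A$ of size at most $s$, with root $\varnothing$. At a node with $|A|<s$, put $C=R_i\cup A$ and do the following.
\begin{enumerate}
\item[(a)] Let $\mathcal F$ consist of the singletons outside $C$. Repeat the following update $2^s$ times. For each $F\in\mathcal F$ with $|F|<s$, choose a maximal disjoint collection among the sets $B\in\mathcal F$ with $B\cap F=\varnothing$ and $\rho(F,B|C)>\tau$. If its union has at most $M'$ elements, create $F\cup\{j\}$ for each $j$ in the union. Then add all created sets to $\mathcal F$.
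\item[(b)] Scan $\mathcal F$ in decreasing order of the score $\|P_{B|C}y\|/\sqrt{|B|}$. Keep each set that is disjoint from those already kept, stopping after $M$ sets. The children of $A$ are the sets $A\cup\{j\}$ with $j$ in a kept set.
\end{enumerate}
A tree has at most $(1+M')^s$ nodes, and $|\mathcal F|\le d(1+M')^{2^s}$. Since $M\le2d^{4^{-s}}$, both are at most $f(s)d^2$. This gives the running time.

\textbf{Step 3: the tree contains an accurate node.} Suppose $R_i$ is good and $A\subseteq S$. Write $S'=S\setminus C$ and $v_C=P_C^\perp v$. We claim that if $\|v_C\|>4\sqrt{2s}\,\nu$, then $A$ has a child inside $S$. Note that in this case $S'\ne\varnothing$, so $|A|<s$.

For $F\subseteq S'$, the collection chosen in (a) has at most $s$ members that meet $S'$. By goodness it has fewer than $M$ others. So its union has at most $M'$ elements. In one of the $2^s$ updates no new subset of $S'$ is added. Take $\mathcal F$ just before that update, and partition $S'$ into $F_1,F_2,\dots$ by repeatedly removing a largest member of $\mathcal F$ contained in what is left. Suppose $\rho(F_k,F_l|C)>\tau$ for some $k<l$. By maximality, the union chosen for $F_k$ contains some $j\in F_l$. Then $F_k\cup\{j\}$ is created, so it was already in $\mathcal F$. This contradicts the choice of $F_k$.

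Thus Lemma~\ref{lem:orth} applies to the spaces of the parts, whose sum contains $v_C$. Since $\sum_k|F_k|\le s$, some part $F$ has $\|P_{F|C}v\|/\sqrt{|F|}\ge\|v_C\|/\sqrt{2s}$. Suppose no set kept in (b) meets $S'$. Then $M$ sets were kept before the scan reached $F$. By \eqref{eq:noise}, each of them satisfies
\[
\|P_{B|C}v_C\|\ge\|v_C\|/\sqrt{2s}-2\nu>\|v_C\|/(2\sqrt{2s})\ge\tau\|v_C\| .
\]
This contradicts goodness, and the claim follows. So some node $A^\ast$ has $\|P^\perp_{R\cup A^\ast}v\|\le\|P^\perp_{R_i\cup A^\ast}v\|\le4\sqrt{2s}\,\nu$.

\textbf{Step 4: selection.} Return $\Pi=I-P_R^\perp$. Let $\hat v$ be the point closest to $P_R^\perp y$ in the union of the ranges of $P_{(A\setminus R)|R}$, over all nodes $A$ of all trees. Put $w=P_{(A^\ast\setminus R)|R}v$, so that $\|P_R^\perp v-w\|\le4\sqrt{2s}\,\nu$. By the choice of $\hat v$,
\[
\|\hat v-w\|^2\le2\ip{P_R^\perp v-w}{\hat v-w}+2\ip{y-v}{\hat v-w}\le10\sqrt{2s}\,\nu\,\|\hat v-w\| .
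\]
The last step uses \eqref{eq:noise} with $i=q$ and $A=\varnothing$. Hence $\|\hat v-P_R^\perp v\|\le14\sqrt{2s}\,\nu$.
\end{proof}

\subsection{The Coarse Estimator}

We use a dictionary in the sense of \citet{kelner23}. The next two subsections construct it.

\begin{lemma}[Dictionary]\label{lem:dict}
For every $s$ and $\varepsilon\in(0,1]$ there are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $X\in\R^{n\times N}$ have columns of norm at most $1$, and let $\kappa\ge1$ satisfy $\log(1+\kappa^2)\le N^c$. In time $f(s,\varepsilon)(nN)^{O(1)}$ one can compute a set $\mathcal D$ of at most $N^4$ unit vectors such that, for every $s$-sparse $\theta$,
\[
\max_{u\in\mathcal D}|\ip u{X\theta}|\ge N^{-\varepsilon}\|X\theta\|-\|\theta\|/\kappa .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:coarse}]
We run matching pursuit \citep{mallat}, with a new dictionary and new data in each step. Put
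\[
v=Z\ts,\quad \alpha=(d+1)^{-\varepsilon/4},\quad \nu^2=2\gamma^2\log\frac{2H(d+1)^4}{\delta'},\quad \kappa=\frac{3\|Z\|}\nu+\frac5\alpha .
\]
Start with $\hat v_0=0$. In step $i=0,\dots,H-1$, take the $d$ columns of $Z$ together with $\hat v_i$, and normalize those that are nonzero. Apply Lemma~\ref{lem:dict} to them with parameters $s+1$ and $\varepsilon/4$. Its hypothesis holds if $c$ is small and $d_0$ is large. Let $y$ be the next data vector. Choose $u\in\mathcal D$ maximizing $|\ip u{y-\hat v_i}|$, and set $\hat v_{i+1}=\hat v_i+\ip u{y-\hat v_i}u$.

Each dictionary is independent of the data it is used with. So with probability at least $1-\delta'$, we have $|\ip{u'}{y-v}|\le\nu$ for all $u'\in\mathcal D$ in all steps. On this event we show by induction that $w_i=v-\hat v_i$ satisfies
\[
\|w_i\|^2\le(1-\alpha^2/2)^i\|v\|^2+20\nu^2/\alpha^2 .
\]
The bound for $i$ gives $\|\hat v_i\|\le2\|Z\|+5\nu/\alpha$. So $w_i$ is an $(s+1)$-sparse combination whose coefficient vector has norm at most $\kappa\nu$. By Lemma~\ref{lem:dict} and the noise bound, the chosen $u$ has $|\ip u{w_i}|\ge\alpha\|w_i\|-3\nu$. Hence $\ip u{w_i}^2\ge\alpha^2\|w_i\|^2/2-9\nu^2$, and
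\[
\|w_{i+1}\|^2=\|w_i\|^2-\ip u{w_i}^2+\ip u{y-v}^2\le(1-\alpha^2/2)\|w_i\|^2+10\nu^2 .
\]
This completes the induction. For $c<\varepsilon/2$ and large $d$, it gives $\|w_H\|^2\le H\gamma^2$.
\end{proof}

\subsection{Covering Correlated Pairs}

The next lemma says that if a family of subspaces is spread out, its correlations with another family can be covered by small clusters that overlap little. Step 2 of the proof adapts the argument of \citet{arora}.

\begin{lemma}\label{lem:cover}
Let $A,B$ be disjoint sets of size at most $n$, and let $\mu$ be a probability distribution on $A$. Each $v\in A\cup B$ has a matrix $0\preceq P_v\preceq I$ with trace at most $D$. Let $g\ge1$ and $\tau>0$, let $k$ be a positive integer, and suppose
\[
\Big\|\sum_{a\in A}\mu(a)P_a\Big\|\le\frac1m,\qquad m\ge64g^2(4D/\tau^2)^{2k}n^{2/k}.
\]
Call $(a,b)\in A\times B$ an edge if $\tr(P_aP_b)>\tau^2$. In time polynomial in $k$ and the input size, one can find sets $C_1,C_2,\ldots\subseteq A\cup B$ such that every edge lies inside some $C_i$, every $C_i$ has $\mu(C_i\cap A)\le1/g$, and every vertex is in at most $1+16n^{4/k}\log n$ of the sets.
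\end{lemma}

\begin{proof}
Put $\lambda=n^{-1/k}$. Let $E\ne\varnothing$ be the set of edges not yet covered. Degrees refer to $E$, and isolated vertices are ignored. Write $e(C)$ for the number of edges of $E$ inside $C$, and $\deg(C)$ for the sum of the degrees in $C$. It is enough to find a nonempty $C$ with
\begin{equation}\label{eq:dense}
\mu(C\cap A)\le1/g,\qquad e(C)\ge(\lambda^4/16)\deg(C).
\end{equation}
Indeed, we can then repeatedly remove any vertex that has less than a $\lambda^4/16$ fraction of its edges inside $C$. Each removal strictly increases $e(C)-(\lambda^4/16)\deg(C)$, so a nonempty set remains. We output it, mark its edges as covered, and repeat. Each time a vertex is used, its degree shrinks by the factor $1-\lambda^4/16$ or more. This gives the overlap bound.

\textbf{Step 1: comparing $\mu$ with the degrees.} Let $\pi(v)=\deg(v)/|E|$, so that $\pi(A)=\pi(B)=1$. The set $A_+=\{a:\pi(a)\ge g\mu(a)\}$ has $\mu(A_+)\le1/g$. If $\pi(A_+)\ge\frac12$, then $C=A_+\cup B$ satisfies \eqref{eq:dense}. Otherwise $A'=\{a:\mu(a)/4\le\pi(a)<g\mu(a)\}$ has $\pi(A')\ge\frac14$. Let $E'$ be the edges of $E$ that meet $A'$. Let $G$ be the symmetric matrix on $A'\cup B$ with $G_{ab}=(\deg(a)\deg(b))^{-1/2}$ on $E'$ and zeros elsewhere. Then $G\sqrt\pi\le\sqrt\pi$ entrywise, so $\|G\|\le1$.

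\textbf{Step 2: a walk that stays concentrated.} View matrices as vectors. Let $F$ have the rows $\sqrt{\pi(a)/D}\,P_a$ on $A'$ and zero rows on $B$. Define $F'$ in the same way with the two sides exchanged. Both have Frobenius norm at most $1$, and $\ip{F'}{GF}\ge\tau^2/(4D)$. So $\|GF\|_F\ge\tau^2/(4D)$. Jensen's inequality in an eigenbasis of $G$ gives $\|G^kF\|_F\ge(\tau^2/(4D))^k$.

On $A'$, the matrix $FF^\top$ is similar to the nonnegative matrix with entries $\pi(a')\tr(P_aP_{a'})/D$. The row sums of the latter are at most $g/m$. Hence $\|F\|^2\le g/m$, and
\[
\|G^k\|_F^2\ge\|G^kF\|_F^2/\|F\|^2\ge64g/\lambda^2 .
\]
Since $\sum_v\pi(v)\le2$, there is a vertex $v$ such that the nonnegative vectors $f_i=G^ie_v/\sqrt{\pi(v)}$ satisfy $\|f_k\|^2\ge32g/\lambda^2\ge1$. Their norms are nonincreasing, $\|f_0\|\le n$, and $\ip{f_i}{\sqrt\pi}\le1$. So some $i<k$ has $\|f_{i+1}\|\ge\lambda\|f_i\|$.

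The vectors $f_i$ and $f_{i+1}$ are supported on opposite sides. Put $\phi=(f_i+f_{i+1})/\sqrt\pi$ and $K=\sum_v\pi(v)\phi_v^2$. Then
\[
\sum_v\pi(v)\phi_v\le2,\qquad K\ge\frac{64g}{\lambda^2},\qquad \frac1{|E|}\sum_{(a,b)\in E'}\phi_a\phi_b=\|f_{i+1}\|^2\ge\frac{\lambda^2K}2 .
\]

\textbf{Step 3: rounding.} Let $\psi$ equal $\phi$ where $\phi\ge8g$, and $0$ elsewhere. Replacing $\phi$ by $\psi$ lowers the last average by at most $8g\sum_v\pi(v)\phi_v\le16g\le\lambda^2K/4$. Also $|E|^{-1}\sum_{E'}\max(\psi_a,\psi_b)^2\le K$. By Cauchy--Schwarz,
\[
\sum_{(a,b)\in E'}\min(\psi_a,\psi_b)^2\ge\frac{\lambda^4}{16}K|E|\ge\frac{\lambda^4}{16}\sum_v\deg(v)\psi_v^2 .
\]
Write both sides as integrals over $z>0$ of the level sets $C=\{\psi^2>z\}$. Some nonempty level set then satisfies the second condition in \eqref{eq:dense}. It also has $\mu(C\cap A)\le4\pi(C)\le1/g$, by Markov's inequality. We find it by trying every $v$, $i$ and level set.
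\end{proof}

\subsection{Construction of the Dictionary}

The idea is to give each subset $J$ of the $s$ support positions a small subspace, which holds what those positions have in common. If two of these subspaces are correlated, Lemma~\ref{lem:cover} yields new shared information about the union of the two subsets. As in a regularity argument, this can happen only a bounded number of times. The new information has few possible values given any one position involved, so the dictionary stays small.

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
\textbf{Parameters.} Let $\tau=2^{-s-1}$ and $\varepsilon_s=\varepsilon/4$. For $i=s,\dots,2$, put $k_i=\lceil100\cdot3^s/\varepsilon_i\rceil$ and $\varepsilon_{i-1}=\varepsilon_i/(20k_i)$. Set $c=\varepsilon_1$ and
\[
g_i=N^{\varepsilon_i},\qquad m_i=N^{3\varepsilon_i},\qquad D_i=N^{4\varepsilon_i},\qquad o_i=N^{\varepsilon_i/(4\cdot3^s)} .
\]
For large $N$ and $i\ge2$, comparing exponents gives
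\begin{equation}\label{eq:params}
m_i\ge64g_i^2(4D_{i-1}/\tau^2)^{2k_i}N^{6/k_i},\quad o_i\ge1+48N^{12/k_i}\log N,\quad D_i\ge2^{s+1}m_iD_{i-1}.
\end{equation}

\textbf{Step 1: states.} Below, $J,J',K$ are nonempty subsets of $[s]$. A \emph{$J$-state} is a tuple $\alpha=(\alpha_K)_{K\supseteq J}$ of labels, each a finite sequence of integers. For $K\supseteq J$, its \emph{restriction} $\alpha|_K$ is the $K$-state formed by the labels of the supersets of $K$.

A \emph{population} consists of a set $\mathcal P_j$ of $\{j\}$-states for each $j\in[s]$, in which the label $\alpha_{\{j\}}$ is a column index. In the initial population, $\mathcal P_j$ has one state for each column, and all other labels are empty. The \emph{weight} of a $J$-state is
\[
w(\alpha)=\sum_{j\in J}\#\{\beta\in\mathcal P_j:\beta|_J=\alpha\}.
\]
We consider only states of positive weight. These are closed under restriction. For $J\subsetneq K$ and a $K$-state $\rho$, the \emph{fiber} $\mathcal A(J,\rho)$ is the set of $J$-states that restrict to $\rho$. Its total weight is $n(J,\rho)$.

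\textbf{Step 2: subspaces for a fixed population.} We give every state $\alpha$ a list $G(\alpha)$ of \emph{generators}. Whenever a generator is created, we enlarge the ambient space by a new orthonormal coordinate $e$ that belongs to it. Let $\mathcal E_K$ be the span of the coordinates belonging to generators of $K$-states. Put $\mathcal H_J=\R^n\oplus\bigoplus_{K\supseteq J}\mathcal E_K$, and let $\Pi_J$ be its projector. Generators of $J$-states will lie in $\mathcal H_J$. Note that $\Pi_J\Pi_{J'}=\Pi_{J\cup J'}$.

For a $J$-state $\alpha$, let $U(\alpha)$ be the span of all generators of the states $\alpha|_K$ with $K\supsetneq J$. Let $P(\alpha)$ project onto the span of $(I-P_{U(\alpha)})G(\alpha)$, which is a subspace of $\mathcal H_J$.

A $\{j\}$-state with column index $a$ gets the single generator $\kappa X_a+e$. All other lists start empty. We want the following to hold for all $J\subsetneq K$ and all $K$-states $\rho$:
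\begin{equation}\label{eq:spread}
\sum_{\alpha\in\mathcal A(J,\rho)}w(\alpha)\|P(\alpha)u\|^2\le\frac{n(J,\rho)}{m_{|K|}}\qquad\text{for all unit }u\in\mathcal H_K .
\end{equation}
As long as some $(J,\rho,u)$ violates it, append $u+e$ to $G(\rho)$, with a new coordinate $e$. Testing \eqref{eq:spread} and finding $u$ is a positive semidefiniteness test.

We claim that a $K$-state never has more than $D_{|K|}$ generators. This is clear for $|K|=1$. For a $J$-state $\alpha$, define
\[
\varphi(\alpha)=\log\det\big(G(\alpha)^\top(I-P_{U(\alpha)})G(\alpha)\big).
\]
The space $U(\alpha)$ is orthogonal to $\mathcal E_J$. On their own coordinates, which lie in $\mathcal E_J$, the generators of $\alpha$ form a triangular matrix with unit diagonal. Hence $\varphi(\alpha)\ge0$.

Initially $\varphi(\alpha)\le\log(1+\kappa^2)\le D_1$ if $|J|=1$, and $\varphi(\alpha)=0$ otherwise. It increases only when $\alpha$ gains a generator, and then by at most $\log2$. So if the claim holds for $J$, all the decreases of $\varphi(\alpha)$ sum to at most $D_{|J|}$.

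Now consider a step for $(J,\rho,u)$. For each $\alpha$ in the fiber, $U(\alpha)$ gains the vector $u+e$, which has squared norm $2$. By Lemma~\ref{lem:det}, $\varphi(\alpha)$ drops by at least $\|P(\alpha)u\|^2/2$. The weighted average of these drops exceeds $1/(2m_{|K|})$. So the pair $(J,\rho)$ is used at most $2m_{|K|}D_{|J|}$ times. Summing over $J$ and using \eqref{eq:params} proves the claim by induction on $|K|$. In particular, the process stops, and \eqref{eq:spread} then holds.

\textbf{Step 3: refining a population.} Assume $|\mathcal P_j|\le N^2$ for all $j$, so that every fiber has at most $sN^2\le N^3$ states. Let $(J,J')$ be an ordered pair of sets, neither containing the other. Put $K=J\cup J'$ and $i=|K|$. For each $K$-state $\rho$ whose fibers $\mathcal A(J,\rho)$ and $\mathcal A(J',\rho)$ are nonempty, apply Lemma~\ref{lem:cover} to these two fibers, with
\[
P_\alpha=\Pi_KP(\alpha)\Pi_K,\qquad \mu=w/n(J,\rho),\qquad (D,g,k,m)=(D_{i-1},g_i,k_i,m_i).
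\]
Its hypotheses, with size bound $N^3$, follow from \eqref{eq:params} and \eqref{eq:spread}. For a $J$-state $\alpha$ and a $J'$-state $\beta$ we have $P(\alpha)P(\beta)=P(\alpha)\Pi_KP(\beta)$. So the edges are exactly the pairs with $\|P(\alpha)P(\beta)\|_F>\tau$. Denote the resulting sets by $C^\rho_1,C^\rho_2,\dots$. Other $K$-states get no sets.

For $j\in J$, replace each $\alpha\in\mathcal P_j$ by one copy for each $l$ with $\alpha|_J\in C_l^{\alpha|_K}$, appending $l$ to the label $\alpha_K$ of that copy. For $j\in J'\setminus J$, do the same using $\alpha|_{J'}$. Leave the other $\mathcal P_j$ unchanged. Each state produces at most $o_i$ copies. Then redo Step 2 from scratch for the new population.

Call a sequence of pairs \emph{admissible} if the numbers $\varepsilon_{|J\cup J'|}$ sum to at most $4\cdot3^s$. The number of admissible sequences depends only on $s$ and $\varepsilon$. Along any of them the factors $o_i$ multiply to at most $N$, so $|\mathcal P_j|\le N^2$ throughout.

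For every admissible sequence and every state $\alpha$ of the resulting population, take an orthonormal basis of the range of $P(\alpha)$. Project these vectors to $\R^n$, normalize the nonzero ones, and put them in $\mathcal D$, along with one arbitrary unit vector. There are at most $f(s,\varepsilon)N^2D_s\le N^4$ vectors. The same quantity bounds the number of generators and of added coordinates, which gives the running time.

\textbf{Step 4: some sequence suits each support.} Fix column indices $a_1,\dots,a_s$. We maintain labels $\psi=(\psi_K)_K$ such that $\psi_{\{j\}}=a_j$ and $\psi|_{\{j\}}\in\mathcal P_j$ for every $j$. Initially the other labels are empty.

Suppose some incomparable $J,J'$ have $\|P(\psi|_J)P(\psi|_{J'})\|_F>\tau$, and let $K=J\cup J'$. Refine along $(J,J')$. Some $C_l^{\psi|_K}$ contains both $\psi|_J$ and $\psi|_{J'}$. Appending $l$ to $\psi_K$ preserves our requirement on $\psi$. Consider
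\[
\Psi=\sum_{\varnothing\ne I\subsetneq I'\subseteq[s]}\log n(I,\psi|_{I'}),\qquad\text{where}\quad n(I,\psi|_{I'})=\sum_{j\in I}\#\{\beta\in\mathcal P_j:\beta|_{I'}=\psi|_{I'}\}\ge1 .
\]
The sum has at most $3^s$ terms, and initially $\Psi\le3^s\log(sN)\le2\cdot3^s\log N$. Let $i=|K|$. A new state that agrees with the new $\psi|_{I'}$ is a copy of an old state that agreed with the old $\psi|_{I'}$. So each count grows by a factor of at most $o_i$. The count for $(I,I')=(J,K)$ becomes the old weight of $C_l^{\psi|_K}\cap\mathcal A(J,\psi|_K)$, so it shrinks by a factor of at least $g_i$. Thus $\Psi$ falls by at least $\frac34\varepsilon_i\log N$.

Since $\Psi\ge0$, the numbers $\varepsilon_i$ used sum to at most $\frac83\cdot3^s$. So the sequence stays admissible and must end.

\textbf{Step 5: correlation.} At the end, $\|P(\psi|_J)P(\psi|_{J'})\|\le\tau$ for all incomparable $J,J'$. If $J\subsetneq K$, the range of $P(\psi|_K)$ lies in $U(\psi|_J)$, so it is orthogonal to the range of $P(\psi|_J)$. By downward induction on $|J|$, the sum of all these ranges contains every generator of every $\psi|_J$.

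Now let $\theta$ be supported on the distinct indices $a_1,\dots,a_s$. Let $e_j$ be the coordinate of the generator of $\psi|_{\{j\}}$. The sum of the ranges contains $\tilde v=\kappa X\theta+\sum_j\theta_{a_j}e_j$. By Lemma~\ref{lem:orth}, one of our basis vectors $\tilde u$ satisfies
\[
|\ip{\tilde u}{\tilde v}|\ge(2^{s+1}D_s)^{-1/2}\|\tilde v\|\ge N^{-\varepsilon}\kappa\|X\theta\| .
\]
If $u$ is its projection to $\R^n$, then $|\ip{\tilde u}{\tilde v}|\le\kappa|\ip u{X\theta}|+\|\theta\|$. Since $\|u\|\le1$, the lemma follows.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:convex} (Convex Action Sets)}\label{app:convex}

\subsection{Upper Bound}

We keep the phases of Algorithm~\ref{alg} and the invariant \eqref{eq:inv}, and change only the attempts. Let $\hat x$ maximize $\ip\cdot{\hat\theta}$, and let $\mathcal C=\{x\in\X:\omega(x)\le2\}$. This set is convex. By \eqref{eq:omega}, each action in it has gap at most $6\Delta$. For any $x\in\X$, the point $x'=\hat x+(x-\hat x)/\omega(x)$ lies in $\mathcal C$, and $x=\omega(x)x'-(\omega(x)-1)\hat x$. So \eqref{eq:goal} follows if the new error $e=\hat\theta'-\ts$ satisfies $|\ip xe|\le\Delta/12$ on $\mathcal C$.

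\textbf{Design.} Start with $\Sigma=(\Delta/50)^2I$. While some $x\in\mathcal C$ has $\|x\|_{\Sigma^{-1}}>1$, select it and add $xx^\top$ to $\Sigma$. Each step at least doubles the determinant, so there are $O(d\Lambda)$ steps, as for list 1. Add copies of $\hat x$ until the number $n$ of selected points is a power of two. Let $X$ have these points as rows. Then
\begin{equation}\label{eq:cap}
|\ip xe|\le\|Xe\|+\Delta/25\qquad\text{for all }x\in\mathcal C\text{ and }\|e\|\le2 .
\end{equation}

\textbf{Attempts.} Let $J_0=\lceil Cs\Lambda\rceil$ for a large absolute constant $C$. For $m=1,2,4,\dots$, put
\[
k=\max(1,n/m),\qquad J=J_0\max(1,m/n),\qquad \gamma=\frac\Delta{400k}\sqrt{J/J_0}.
\]
Split the $n$ points into groups of size $k$. As in the sketches of \citet{alon}, form $\frac1k\sum_i\pm x_i$ over each group with independent random signs. Repeat this $J$ times, and let $Y$ have the resulting $J_0m$ vectors as rows.

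Each row equals $p\,x^+-(1-p)x^-$ for some $p\in[0,1]$, where $x^+,x^-\in\mathcal C$ are the averages of the points with each sign. (Use $\hat x$ for an empty average.) Measure both with weight $1$ and tolerance $\gamma$. By Appendix~\ref{app:measure}, this yields $Y\ts$ plus $\gamma$-sub-Gaussian noise. Abandon the attempt once more than $J_0m$ blocks are rejected. Otherwise let $\hat\theta'$ be the least squares estimate among the $s$-sparse vectors in the unit ball, and end the phase.

\textbf{Accuracy.} Write $kY=SX$, where $S$ stacks the $J$ sign matrices $S_1,\dots,S_J$. For a fixed unit vector $w$, the variable $\|S_jw\|^2$ has mean $1$ and second moment at most $3$. By the Paley--Zygmund inequality, it is at least $\frac12$ with probability at least $\frac1{12}$. By a Chernoff bound, $\|Sw\|^2\ge J/48$ except with probability $e^{-J/96}$.

Also $\|S\|\le\sqrt{Jn}$. Take a $1/(14\sqrt n)$-net of the unit sphere in the span of each set of at most $2s$ columns of $X$. The nets have $e^{O(s\Lambda)}$ points in total. So, except with probability $e^{-3\Lambda}$, every $2s$-sparse $e$ satisfies $\|Ye\|\ge\sqrt J\|Xe\|/(14k)$.

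For the least squares error, $\|Ye\|$ is at most twice the largest norm of the projection of the noise onto the span of $2s$ columns of $Y$. By Lemma~\ref{lem:proj}, $\|Ye\|\le\gamma\sqrt{J_0}$ except with probability $e^{-3\Lambda}$. Hence $\|Xe\|\le14\Delta/400$, and \eqref{eq:cap} gives $|\ip xe|\le\Delta/12$ on $\mathcal C$. At most $T$ attempts are made in the whole run, so all these events hold with probability at least $1-\delta/2$.

\textbf{Regret.} Put $b=J_0L=O(s\Lambda^2)$. Attempt $m$ has regret $O(z)$, where $z=bm\Delta$. If it is abandoned, \eqref{eq:energy} and $\Delta\le1$ give
\[
W=\Omega(bm\gamma^2)=\Omega\Big(bm\Delta^2\min\Big(\frac{m^2}{n^2},\frac mn\Big)\Big)=\Omega\Big(\min\Big(\frac{z^3}{b^2n^2},\frac{z^2}{bn}\Big)\Big).
\]
Since $z$ starts at $b\Delta$ and doubles, a phase has regret $O(b+(b^2n^2W)^{1/3}+\sqrt{bnW})$. Summing over the $O(\Lambda)$ phases proves the high-probability bound in Theorem~\ref{thm:convex}(i). Jensen's inequality gives the bound in expectation.\qed

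\subsection{Lower Bound}

Let $\sigma=4T/d$. Write $\E_0$ and $\E_i$ for expectations under $\ts=0$ and $\ts=e_i$. The coordinates of each action sum to $1$, so some $i$ has $\E_0\sum_tx_{t,i}\le T/d$.

The total variation distance between $\mathcal N(0,\sigma^2)$ and $\mathcal N(x_{t,i},\sigma^2)$ is at most $x_{t,i}/\sigma$. Couple the two runs optimally in each round, for as long as their histories agree. They ever differ with probability at most $\E_0\sum_tx_{t,i}/\sigma\le\frac14$. Since $d\ge4$, it follows that $\E_i\sum_tx_{t,i}\le T/d+T/4\le T/2$.

The best action under $e_i$ has reward $1$, so the expected regret is at least $T/2$. Finally, $V=16T^3/d^2$, and hence $T/2\ge(d^2V)^{1/3}/6$. This proves Theorem~\ref{thm:convex}(ii).\qed

\end{document}
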